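# Comparison and Identification of Inclusion Shapes by the Energy Release Rate of a Nonpenetrating Crack

Claude

*Autonomous unpublished manuscript*

**Abstract** A plane elastic body with a homogeneous isotropic matrix contains an elastic inclusion and a crack whose faces cannot penetrate each other. We ask whether one inclusion shape can give a smaller energy release rate than another for every load. We prove that it cannot, even up to a constant factor and even for loads confined to a small disc. The inclusions must have connected complements and satisfy a contrast condition near their boundaries. In addition, one of four hypotheses is required: the crack has a nowhere analytic arc; the outer boundary has a suitably placed nowhere analytic arc; the inclusions lie on one side of the crack line, in a subdomain symmetric about it; or the two elasticity tensors are ordered. Under either of the first two hypotheses, the energy release rate at one tip, as a function of the load, determines the whole Dirichlet-to-Neumann map of the design region. The effect is due to contact. For the linear crack model, we construct a smooth material for which the energy release rate does not depend on the inclusion shape at all.

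**Keywords** Elastic inclusion · Crack · Nonpenetration condition · Energy release rate · Variational inequality · Inverse problem

## 1 Introduction

Inclusions are built into brittle materials to keep cracks from growing, and the Griffith criterion measures their success by the energy release rate. The control of this quantity goes back to [1]; see [2] for control by forces and [3] for control by a second material in the antiplane case. Khludnev, Leugering and Specovius-Neugebauer [4] took the shape of an inclusion as the control, imposed nonpenetration on the crack, and proved that optimal shapes exist. Sensitivities for such problems are studied in [5, 6]. In these works the load is given in advance. Since a structure rarely meets only one load, it is natural to ask whether one shape can be better than another for all loads at once. We have not found this question in the literature.

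For a crack with traction-free faces, the energy release rate is a sum of squares of two linear functionals of the load. It carries the information of only two displacement fields, and we show that inclusions of any shape can be hidden from it. Nonpenetration changes this. If two inclusions give different crack openings, a load can be designed under which the faces press on each other for one inclusion but not for the other, and the pressure is felt at the tip. For an isotropic matrix, and under the hypotheses listed in the abstract, we deduce that each of two different shapes is worse than the other, by an arbitrarily large factor, for some load. In particular, the set of Griffith-safe loads determines the inclusion, even if the toughness is unknown.

This is also a uniqueness theorem for an inverse problem. Following the singular solution method of [7], elastic inclusions have been identified in [8–11], and smooth Lamé coefficients in the plane were identified in [12]. Those results use an entire boundary field for each of infinitely many loads. Here each load gives one number, known only up to a bounded factor. Rigid inclusions are already determined by one pair of Cauchy data [13], so we concentrate on the elastic inclusions of [4, Sect. 6]. The closest result in spirit is that of Salo and Tzou [14], who recover the coefficient of a power nonlinearity from measurements at one point by higher order linearization. That method does not apply here: our solution map is positively homogeneous and nonsmooth, and the nonlinearity is located away from the unknown coefficient. In the inverse Signorini problem [15], the unknown is the contact surface itself. Our use of nonanalytic arcs resembles the use of free boundary regularity in non-scattering problems [16].

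Section 2 states the problem. In Sect. 3, we show in every geometry that comparable energy release rates force equal openings of the straight part of the crack. Section 4 recovers the Dirichlet-to-Neumann map, and Sect. 5 the inclusion shape. Section 6 treats the linear model.

## 2 Formulation of the Comparison Problem

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary $\Gamma$. As in [4, Sect. 5], the crack is a graph that is straight near the observed tip, which we place at the origin:
$$\gamma=\{(x_1,\varphi(x_1))\mid x_1\in\,]-1,0[\},\qquad \varphi\in H_0^2(-1,0),\qquad \varphi=0\ \text{on }]-l,0[ ,$$
where $0<l\le1$ and $\bar\gamma\subset\Omega$. Put $\gamma_0=\,]-l,0[\times\{0\}$ and $\Omega_\gamma=\Omega\setminus\bar\gamma$. The unit normal $\nu$ points upwards, and $[v]=v^+-v^-$ is the upper trace minus the lower one. The matrix has the elasticity tensor
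$$A^0\xi=\lambda_0(\operatorname{tr}\xi)I+2\mu_0\xi,\qquad \mu_0>0,\quad\lambda_0+\mu_0>0,$$
with constant $\lambda_0,\mu_0$.

We fix a smooth Jordan domain $D$ with $\bar D\subset\Omega_\gamma$, the design region, and a disc $W$ with $\bar W\subset\Omega_\gamma\setminus\bar D$, in which the loads act. A *design* is a pair $(\omega,A)$. Here $\omega$ is an open, possibly empty, set with $\bar\omega\subset D$, and $A$ is a bounded, measurable, symmetric and uniformly positive definite elasticity tensor equal to $A^0$ outside $\omega$. The equilibrium problem is
$$-\operatorname{div}\sigma=f,\quad\sigma=A\varepsilon(u)\ \text{ in }\Omega_\gamma,\qquad u=0\ \text{ on }\Gamma,\tag{1}$$
$$[u]\nu\ge0,\quad[\sigma_\nu]=0,\quad\sigma_\nu\le0,\quad\sigma_\tau=0,\quad\sigma_\nu\,[u]\nu=0\ \text{ on }\gamma.\tag{2}$$
Set
$$V=\{v\in H^1(\Omega_\gamma)^2\mid v=0\text{ on }\Gamma\},\qquad K=\{v\in V\mid[v]\nu\ge0\},\qquad a(u,v)=\int_{\Omega_\gamma}A\varepsilon(u):\varepsilon(v),$$
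and let $a^0$ be the form with the tensor $A^0$. For $F\in V^*$, we denote by $u(F)$ the solution of
$$u\in K,\qquad a(u,v-u)\ge\langle F,v-u\rangle\quad\forall v\in K.\tag{3}$$
We denote by $LF\in V$ the solution of the linear crack problem $a(LF,\cdot)=F$. Thus $u(F)=PLF$, where $P$ is the $a$-orthogonal projection onto $K$. A Lipschitz function $p$ with compact support in $\gamma$ defines the normal load
$$\langle Np,v\rangle=\int_\gamma p\,[v]\nu .$$

If $f\in L^2(\Omega)^2$ vanishes near the origin, the derivative of the energy with respect to the crack length is
$$G(f)=Q_\eta(u(f)),\qquad Q_\eta(u)=\int_{\Omega_\gamma}\Big\{\frac12\sigma_{ij}(u)\varepsilon_{ij}(u)\eta_{,1}-\sigma_{ij}(u)u_{i,1}\eta_{,j}\Big\};\tag{4}$$
see [4, (70), (104)] and [17]. Here $\eta$ is any smooth function equal to 1 near the origin and supported in a disc about the origin in which $f=0$, $A=A^0$ and the crack is straight. The derivation changes variables only in this disc, so it needs no regularity of $A$ elsewhere. The energy release rate is $|G|=-G$.

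We shall use the following classical facts.

*Traces.* The jump maps $V$ onto $H^{1/2}_{00}(\gamma)^2$ [17]. Since $\nu\in H^1(\gamma)^2$, multiplication by $\nu$ is bounded in $H^{1/2}_{00}(\gamma)$. Hence $v\mapsto[v]\nu$ maps $V$ onto $H^{1/2}_{00}(\gamma)$ and has a bounded right inverse. If $w$ belongs to this space, so do $w_\pm=\max(\pm w,0)$.

*Regularity* [18]. We call a field $e$ *free* in an open set $O$ if it is locally $H^1$ up to the crack faces and $a^0(e,v)=0$ for all $v\in V$ with compact support in $O$. A free field is analytic off the crack and up to the faces of $\gamma_0$. It is $C^{m,1/2}$ up to the faces wherever $\varphi\in C^{m,1/2}$, $m\ge1$. For $m=1$, this covers all of $\gamma$ and remains true in the presence of a load $Np$.

*Tip asymptotics and weight functions* [19–21]. If $e$ is free near the origin, then
$$[e]=(k_{II}(e),k_I(e))\,|x_1|^{1/2}+O(|x_1|^{3/2}),\qquad Q_\eta(e)=-c_0\big(k_I(e)^2+k_{II}(e)^2\big),\quad c_0>0,\tag{5}$$
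when $\eta$ has small support. Each design has weight functions $\zeta^I,\zeta^{II}$. They are $H^1$ away from the origin, vanish on $\Gamma$, and solve the homogeneous linear crack problem away from the origin. If $0\notin\operatorname{supp}F$, then
$$k_I(LF)=\langle F,\zeta^I\rangle,\qquad k_{II}(LF)=\langle F,\zeta^{II}\rangle .\tag{6}$$
Each weight function is a cut-off homogeneous solution of degree $-1/2$ plus an element of $V$, and
$$[\zeta^I]\nu=c_1|x_1|^{-1/2}+O(|x_1|^{1/2}),\qquad c_1\ne0.\tag{7}$$

Now take two designs $(\omega_j,A_j)$, $j=1,2$, and mark the corresponding objects by the index $j$. We study the inequality
$$|G_1(f)|\le C\,|G_2(f)|\qquad\forall f\in C_0^\infty(W)^2,\tag{8}$$
where $C$ is some constant. Since $G_j(tf)=t^2G_j(f)$ for $t\ge0$, it says that every load which is safe for the second design is safe for the first one, when the two toughnesses have ratio $C$.

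Let $S=\bar\omega_1\cup\bar\omega_2$, and let $U$ be the component of $\Omega\setminus S$ containing $\Omega\setminus D$. Recall that a plane domain stays connected when we remove a compact subset whose complement in the plane is connected. In particular, $U_\gamma=U\setminus\bar\gamma$ is connected.

## 3 Perturbation of the Load and of the Contact Set

Throughout this section, (8) is assumed. We first extend it to the class
$$\mathcal F=\{F\in V^*\mid\operatorname{supp}F\subset U\setminus\{0\}\},$$
which includes loads on the crack faces.

**Lemma 3.1** *If $F\in\mathcal F$ and the support of $\eta$ is small enough, then $|Q_\eta(u_1(F))|\le C|Q_\eta(u_2(F))|$.*

*Proof* Take a disc $B$ about the origin such that $\bar B\subset U$ misses $\bar W$, $\operatorname{supp}F$ and $\gamma\setminus\gamma_0$. Let $\operatorname{supp}\eta\subset B$, and define
$$T:V\to\mathcal E=H^1(B\setminus\bar\gamma)^2\times H^{1/2}_{00}(\gamma),\qquad Tv=(v|_B,[v]\nu).$$
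The field $P_jv-v$ is the element of least energy in $\{v'\in V\mid[v']\nu\ge-[v]\nu\}$, so it depends only on $[v]\nu$. The dependence is continuous, because $P_j$ is continuous and the normal jump has a bounded right inverse. Hence $Q_\eta(P_jv)$ is a continuous function of $Tv$. It therefore suffices to show that $(TL_1F,TL_2F)$ lies in the closure of the subspace
$$\{(TL_1f,TL_2f)\mid f\in C_0^\infty(W)^2\}\subset\mathcal E\times\mathcal E .$$

Let $(\xi_1,\xi_2)\in\mathcal E^*\times\mathcal E^*$ annihilate this subspace, and put $v=L_1T^*\xi_1+L_2T^*\xi_2$. By the symmetry of $L_j$, we have $v=0$ in $W$. The field $v$ solves the homogeneous Lamé system in the connected set $U_\gamma\setminus\bar B$, so it vanishes there. Consequently,
$$\langle\xi_1,TL_1F\rangle+\langle\xi_2,TL_2F\rangle=\langle F,v\rangle=0,$$
and the Hahn–Banach theorem completes the proof. □

The next lemma is the place where contact is used.

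**Lemma 3.2** *Let $F\in\mathcal F$, let $p$ be Lipschitz with compact support in $\gamma$, and put $e=L_1(F+Np)-L_2F$. If $p\,[e]\nu\le0$ on $\gamma$, then $k_I(e)=0$.*

*Proof* The field $e$ is free near the origin. The hypothesis is unchanged when $(F,p)$ is replaced by $(-F,-p)$, so it suffices to exclude $k_I(e)>0$.

In that case, $w=[e]\nu$ is positive near the origin by (5). Hence there is $v_0\in V$, compactly supported in $U$ and vanishing near the origin, with $[v_0]\nu=w_-$. Choose $\theta\in C_0^\infty(U)$ equal to 1 near $\bar\gamma$, and put
$$s=v_0-\theta L_2F,\qquad U_1=L_1(F+Np)+s,\qquad U_2=L_2F+s,$$
$$\tilde F=F+a^0(s,\cdot)-Np_- .$$
The field $s$ has compact support in $U$ and is free near the origin. Thus $\tilde F\in\mathcal F$ and $a_j(s,\cdot)=a^0(s,\cdot)$ for $j=1,2$. It follows that
$$a_1(U_1,\cdot)=\tilde F+Np_+,\qquad a_2(U_2,\cdot)=\tilde F+Np_- .$$
Near $\bar\gamma$, we have $U_1=v_0+e$ and $U_2=v_0$. Therefore
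$$[U_1]\nu=w_+,\qquad[U_2]\nu=w_- .$$
The condition $pw\le0$ gives $p_+w_+=p_-w_-=0$. Hence $U_j\in K$, and for all $v\in K$,
$$a_j(U_j,v-U_j)-\langle\tilde F,v-U_j\rangle=\int_\gamma p_\pm[v]\nu\ge0,$$
with the upper sign for $j=1$ and the lower sign for $j=2$. This means that $U_j=u_j(\tilde F)$.

Near the origin, $U_2=0$ and $U_1=e$. For $\eta$ with small support, we obtain $Q_\eta(U_2)=0$, whereas $Q_\eta(U_1)<0$ by (5). This contradicts Lemma 3.1. □

**Theorem 3.1** *Assume (8). Let $F\in\mathcal F$ and $d=L_1F-L_2F$. Then $d$ is free in $U$, and*
$$\big([d]\nu\big)\big([\zeta_1^I]\nu\big)=0\ \text{ on }\gamma,\qquad[d]\nu=0\ \text{ on }\gamma_0.\tag{9}$$

*Proof* The field $d$ is free because $A_1=A_2=A^0$ in $U$. Suppose that $[d]\nu\ne0$ at a point of $\gamma$. After changing the sign of $F$ if necessary, we have $[d]\nu<0$ on an arc $I$ about this point.

Let $p\ge0$ be Lipschitz with compact support in $I$. The jumps of $d$ and $L_1Np$ are continuous. So for all small $t\ge0$, the normal jump of $d+tL_1Np$ is negative on $\operatorname{supp}p$. Lemma 3.2, applied to $F$ and $tp$, gives $k_I(d)+tk_I(L_1Np)=0$ for all these $t$. By (6),
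$$\int_\gamma p\,[\zeta_1^I]\nu=k_I(L_1Np)=0 .$$
Since $p$ is arbitrary, $[\zeta_1^I]\nu=0$ on $I$. This proves the first relation in (9).

By (7), it follows that $[d]\nu=0$ near the origin. Analyticity extends this to $\gamma_0$. □

## 4 Determination of the Dirichlet-to-Neumann Map

Theorem 3.1 concerns only one component of the jump. We now give two conditions under which it forces $d=0$ in $U$. An arc is called *nowhere analytic* if none of its subarcs is a regular analytic curve.

**(H1)** The crack contains a nowhere analytic arc.

**(H2)** There is a closed segment perpendicular to $\gamma_0$, with midpoint on $\gamma_0$, which lies in $\Omega\setminus\bar D$ except for one endpoint $b$. This endpoint is an interior point of a nowhere analytic arc of $\Gamma$.

For $l<1$, condition (H1) holds for a residual set of $\varphi\in H_0^2(-1,-l)$, because the functions that are $H^3$ on a given subinterval form a meagre set. Condition (H2) allows a straight crack. Both conditions are compatible with $C^\infty$ curves.

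**Lemma 4.1** *Let $e$ be free in $U\setminus\{0\}$ and vanish on $\Gamma$. If $[e]\nu=0$ on a nowhere analytic open arc $I\subset\gamma$, then $e=0$ in $U$.*

*Proof* We first show that $[e]=0$ on $I$. We have $[e_2]=\varphi'[e_1]$ on $I$. Suppose that $[e_1]\ne0$ on a subarc. If $\varphi\in C^{m,1/2}$ there, then $\varphi'=[e_2]/[e_1]\in C^{m,1/2}$. By induction, $\varphi$ is $C^\infty$ on this subarc, and $e$ is $C^\infty$ up to its faces.

To obtain analyticity, we flatten the boundary in the manner of [22]. Let $\chi$ be harmonic in a small half-disc in $\{t_2>0\}$, smooth up to the diameter, with $\chi(t_1,0)=\varphi(t_1)$. For a constant $\tau>\sup|\chi_{,2}|$, put
$$e^\pm(t)=e\big(t_1,\chi(t)\pm\tau t_2\big).$$
The five functions $(e^+,e^-,\chi)$ solve a quasilinear second order system with analytic coefficients, consisting of two transformed Lamé systems and $\Delta\chi=0$. On $t_2=0$, they satisfy five analytic first order conditions: four traction conditions and
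$$(e_1^+-e_1^-)\chi_{,1}=e_2^+-e_2^- .$$
The principal part of the linearization is block triangular. The block for $\chi$ is the Laplacian with the boundary operator $[e_1]\partial_1$. In two dimensions it satisfies the complementing condition, since $\partial_1\exp(i\xi t_1-|\xi|t_2)\ne0$ for $\xi\ne0$. The other two diagonal blocks are traction problems for the Lamé system, which also satisfy this condition.

By Morrey's theorem [18, Sect. 6.8], a smooth solution of an analytic elliptic system with analytic complementing conditions on a flat boundary is analytic up to that boundary. Hence $\varphi$ is analytic on a subarc, a contradiction. Thus $[e]=0$ on $I$.

It follows that $e$ solves the Lamé system across $I$ and is analytic near $I$. Its stress satisfies $\sigma_{i2}=\varphi'\sigma_{i1}$ on $I$, $i=1,2$. If $\sigma_{11}\ne0$ at a point of $I$, then $\varphi$ solves the analytic equation $\varphi'=(\sigma_{12}/\sigma_{11})(x_1,\varphi)$ near this point, which is impossible. So $\sigma_{11}=0$ on $I$, and then $\sigma=0$ on $I$.

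If an analytic function vanishes on $I$, then so does its gradient, by the implicit function theorem. Therefore all derivatives of $\sigma$ vanish on $I$, and $\sigma=0$ in $U_\gamma$. Thus $e$ is a rigid displacement vanishing on $\Gamma$, that is, $e=0$. □

For (H2), we use complex potentials [23]. Put $z=x_1+ix_2$ and $\varkappa=(\lambda_0+3\mu_0)/(\lambda_0+\mu_0)>1$. Locally, the solutions $v$ of the homogeneous Lamé system are given by pairs of holomorphic functions $h,\psi$:
$$\begin{gathered}2\mu_0(v_1+iv_2)=\varkappa h-z\overline{h'}-\bar\psi,\\ \sigma_{11}+\sigma_{22}=4\operatorname{Re}h',\qquad\sigma_{22}-\sigma_{11}+2i\sigma_{12}=2(\bar zh''+\psi').\end{gathered}\tag{10}$$

**Lemma 4.2** *Assume (H2). If $d\in V$ is free in $U$ and $[d]\nu=0$ on $\gamma_0$, then $d=0$ in $U$.*

*Proof* Write $w=d_1+id_2$, $\Phi=h'$ and $X=2h'+zh''+\psi'$. By (10),
$$2\mu_0\partial_zw=\varkappa\Phi-\bar\Phi,\qquad2\mu_0\partial_{\bar z}w=2\bar\Phi-\bar X-(z-\bar z)\overline{\Phi'} .\tag{11}$$
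Hence $\Phi$ and $X$ are single-valued and holomorphic in $U_\gamma$, and smooth up to $\Gamma$ and the faces of $\gamma_0$.

On each face of $\gamma_0$, we have $0=\sigma_{22}+i\sigma_{12}=X-\Phi+\bar\Phi$. Then (11) gives $2\mu_0w_{,1}=(\varkappa+1)\Phi$, so that
$$X=\frac{4i\mu_0}{\varkappa+1}\,d_{2,1}\quad\text{on }\gamma_0^\pm .$$
Since $[d_2]=0$, the function $X$ is holomorphic across $\gamma_0$ and purely imaginary on it. Therefore $X(z)=-\overline{X(\bar z)}$ along the segment in (H2). As $\bar b\in U_\gamma$, this identity extends $X$ holomorphically to a neighborhood of $b$.

Let $g$ map an upper half-disc conformally into $U_\gamma$, taking the diameter onto a small arc of $\Gamma$ about $b$. We can take $g$ smooth up to the diameter, with $g'\ne0$. Put $R=\Phi\circ g$. Differentiating $w\circ g=0$ along the diameter, we get
$$(\varkappa R-\bar R)g'+\big(2\bar R-\overline{X(g)}\big)\overline{g'}-(g-\bar g)\overline{R'}=0.\tag{12}$$

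Suppose that $R(s_0)\ne0$ at a point $s_0$ of the diameter. We apply Lewy's reflection method [24]. Near $s_0$, both $\varkappa R-\bar R$ and $g-\bar g$ are nonzero. So we can solve (12) for $g'$, and then solve its complex conjugate for $R'$. This gives a system
$$(g,R)'=H(s,g,R),$$
in which $\bar g,\bar R,\overline{g'},\overline{R'},\overline{X(g)}$ are regarded as given functions of $s$. They are boundary values of functions holomorphic in the lower half-disc. Hence $H$ is holomorphic in $(g,R)$ and in $s$ for $\operatorname{Im}s<0$, and continuous up to $\operatorname{Im}s=0$.

Picard iteration yields a solution that is holomorphic in a small lower half-disc about $s_0$ and continuous up to its diameter. On the diameter it equals $(g,R)$, by uniqueness. By Morera's theorem, $g$ is holomorphic near $s_0$, contrary to (H2).

Thus $R=0$ on the diameter, so $\Phi\equiv0$. Then (12) gives $X\equiv0$, and (11) gives $d=0$ in $U$. □

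Let $\Lambda_j:H^{1/2}(\partial D)^2\to H^{-1/2}(\partial D)^2$ be the Dirichlet-to-Neumann map of the system $\operatorname{div}A_j\varepsilon(v)=0$ in $D$.

**Theorem 4.1** *Assume (H1) or (H2). For any two designs, the following statements are equivalent:*

(a) *inequality (8) holds for some $C$;*

(b) *$G_1(f)=G_2(f)$ for all $f\in C_0^\infty(W)^2$;*

(c) *$\Lambda_1=\Lambda_2$.*

*They imply that*
$$L_1F=L_2F\ \text{ in }U\qquad\forall F\in\mathcal F.\tag{13}$$

*Proof* Assume (a), and let $d=L_1F-L_2F$ with $F\in\mathcal F$. Under (H2), relation (13) follows from Theorem 3.1 and Lemma 4.2. Under (H1), let $I$ be a nowhere analytic arc of $\gamma$. By (7) and Lemma 4.1, $[\zeta_1^I]\nu$ does not vanish identically on $I$. By (9), $[d]\nu=0$ on a subarc of $I$. Lemma 4.1 now gives (13).

Given $g\in H^{1/2}(\partial D)^2$, take $v\in V$ with compact support in $\Omega_\gamma$ such that $v=g$ on $\partial D$ and $\operatorname{div}A_2\varepsilon(v)=0$ in $D$. Then $F=a_2(v,\cdot)$ is supported in $\Omega_\gamma\setminus D$. Hence $F\in\mathcal F$ and $L_2F=v$. The field $L_1F$ solves $\operatorname{div}A_1\varepsilon(L_1F)=0$ in $D$, and by (13) it equals $v$ near $\partial D$. This proves (c).

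For a given trace $g$, the least energy in $D$ is $\frac12\langle\Lambda_jg,g\rangle$. So (c) implies $u_1(f)=u_2(f)$ outside $D$ for loads in $W$, and (b) follows from (4). Finally, (b) implies (a). □

By [12, Theorem 1.2], Lamé coefficients $\lambda,\mu\in C^{10}(\bar D)$ with $\mu>0$ and $\lambda+\mu>0$ are determined by their Dirichlet-to-Neumann map. This gives the following consequence.

**Corollary 4.1** *Assume (H1) or (H2). If $A_1,A_2$ are isotropic with $C^{10}$ Lamé coefficients and (8) holds, then $A_1=A_2$.*

## 5 Determination of the Inclusion Shape

We call a design *admissible* if $\omega$ is the interior of $\bar\omega$, the set $\Omega\setminus\bar\omega$ is connected, and each point of $\partial\omega$ has a neighborhood $O$ in which one of the following contrast conditions holds.

(i) The tensor $A-A^0$ is nonzero a.e. in $O\cap\omega$. It is either positive semidefinite a.e. there or negative semidefinite a.e. there.

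(ii) The tensor $A$ is isotropic in $O\cap\omega$, and $\mu-\mu_0$ has one sign and is bounded away from zero there.

No smoothness of $\partial\omega$ is required. Every homogeneous isotropic material other than the matrix satisfies (i) or (ii).

We add two hypotheses that do not involve nonanalytic arcs. Below, symmetry means symmetry about the $x_1$-axis, and an asterisk denotes reflection in this axis.

**(H3)** The set $\bar D$ misses the $x_1$-axis and lies in a symmetric domain $D'\subset\Omega$ with $\emptyset\ne D'\cap\bar\gamma\subset\gamma_0$.

**(H4)** Either $A_1\ge A_2$ a.e. or $A_1\le A_2$ a.e.

For a straight crack on an axis of symmetry of $\Omega$, (H3) only requires that $\bar D$ miss this axis. Hypothesis (H4) puts no restriction on $\Omega$, $\gamma$ or $D$. It covers nested inclusions of one stiffer or softer material, and the comparison of such an inclusion with no inclusion.

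We shall combine energy inequalities with localized fields, as in [10, 25]. Our fields are dominated by shear, which removes any condition on $\lambda$ in (ii); divergence-free fields serve the same purpose in [11]. Under (H3) and (H4), the fields have to be produced by normal loads on the crack. This leads to the Westergaard solutions $Yh$ [26], obtained from (10) with $\psi=h-zh'$. Their stresses satisfy
$$\sigma_{11}+\sigma_{22}=4\operatorname{Re}h',\qquad\sigma_{22}-\sigma_{11}+2i\sigma_{12}=-4ix_2h'' .\tag{14}$$

Consider discs $E=B_r(z_0)$ and $E'=B_{2r}(z_0)$ such that $\bar E'$ misses the axis. Put
$$h_n(z)=c\Big(\frac r{z-z_0}\Big)^n,\qquad e_n=\varepsilon(Yh_n),\qquad c\in\{1,i\}.$$
Outside $E'$, the functions $h_n$ tend to zero uniformly with all their derivatives. Since $h_n''=-(n+1)h_n'/(z-z_0)$, formula (14) gives
$$|\operatorname{tr}e_n|\le C'n^{-1}|e_n|\quad\text{in }E'\setminus\{z_0\}.\tag{15}$$
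Moreover, for any symmetric matrix $m\ne0$, we have $m:e_n=\operatorname{Re}(\alpha h_n'+\beta x_2h_n'')$, where $(\alpha,\beta)\ne(0,0)$ depends only on $m$ and $A^0$. Hence, at every point of $E\setminus\{z_0\}$,
$$\sum_{c=1,i}(m:e_n)^2=|h_n'|^2\,\Big|\alpha-\frac{\beta x_2(n+1)}{z-z_0}\Big|^2\to\infty .\tag{16}$$

**Lemma 5.1** *Let $O$ and $D'\subset\Omega$ be symmetric domains such that*
$$z_0\in O,\qquad O\cap\gamma_0\ne\emptyset,\qquad\bar O\cup\bar E'\subset D',\qquad D'\cap\bar\gamma\subset\gamma_0 .$$
*Suppose that $\bar\omega_2$ misses $\bar O\cup\bar E'\cup\bar E'^*$, and let $S'\subset\Omega_\gamma$ be a compact set missing $\bar O\cup\bar E'^*$. Then there are $p_n\in C_0^\infty(\gamma_0)$ such that $\varepsilon(L_2Np_n)-e_n\to0$ in $L^2(S')$.*

*Proof* Take $\theta\in C_0^\infty(D'\setminus\bar\omega_2)$ equal to 1 near $\bar O\cup\bar E'\cup\bar E'^*$, and an open interval $I\subset O\cap\gamma_0$. For real $g\in C_0^\infty(I)$, put
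$$H_g(z)=\int_I\frac{g(t)}{t-z}\,dt .$$
This function is smooth up to both sides of the axis, and $\operatorname{Re}H_g'$ has no jump. By (14), the stress of $YH_g$ satisfies $\sigma_{12}=0$ and $\sigma_{22}=2\operatorname{Re}H_g'$ on both faces of $\gamma_0$. Green's formula gives
$$a_2(\theta YH_g,\cdot)=Np+\mathcal R,\qquad p=-2\theta\operatorname{Re}H_g'\in C_0^\infty(\gamma_0),\qquad\|\mathcal R\|_{V^*}\le C'\|H_g\|_{C^2(\operatorname{supp}\nabla\theta)}.\tag{17}$$
Here the $C^2$ norm on a compact set is the maximum of $|H|+|H'|+|H''|$.

The compact set $\Sigma=S'\cup\operatorname{supp}\nabla\theta$ misses $\bar O$. We claim that
$$\tilde h_n(z)=h_n(z)+\overline{h_n(\bar z)}$$
lies in the $C^2(\Sigma)$ closure of the functions $H_g$. Let $\ell$ be a complex linear functional, continuous in this norm, such that $\operatorname{Re}\ell(H_g)=0$ for all $g$. The function $Z(t)=\ell\big((t-\cdot)^{-1}\big)$ is holomorphic in $O$ and purely imaginary on $I$. Thus $Z(t)+\overline{Z(\bar t)}=0$ in $O$. Differentiating $n-1$ times at $t=z_0$, we obtain $\operatorname{Re}\ell(\tilde h_n)=0$. The claim follows from the Hahn–Banach theorem.

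Choose $g_n$ with $\|H_{g_n}-\tilde h_n\|_{C^2(\Sigma)}<1/n$, and define $p_n$ by (17). Since $\tilde h_n\to0$ in $C^2(\operatorname{supp}\nabla\theta)$, we have $L_2Np_n-\theta YH_{g_n}\to0$ in $V$. Furthermore, $\tilde h_n-h_n\to0$ in $C^2(S')$, and $h_n\to0$ with its derivatives on $\operatorname{supp}(1-\theta)$. Hence $\varepsilon(\theta YH_{g_n})-e_n\to0$ uniformly on $S'$, which proves the lemma. □

**Theorem 5.1** *Consider two admissible designs, and assume one of (H1)–(H4). If (8) holds, then $\omega_1=\omega_2$. Consequently, if $\omega_1\ne\omega_2$, then for every $C>0$ there are loads $f,f'\in C_0^\infty(W)^2$ with*
$$|G_1(f)|>C|G_2(f)|,\qquad|G_2(f')|>C|G_1(f')| .$$

*Proof* Suppose that (8) holds and $\omega_1\ne\omega_2$. We use (8) only through (13) and the second relation in (9), which are symmetric in the two designs.

*Step 1. An exposed boundary point.* If $\partial U\cap\Omega$ were contained in $\bar\omega_1\cap\bar\omega_2$, then $U$ would be open and closed in each of the connected sets $\Omega\setminus\bar\omega_j$. This would give $\omega_1=\omega_2$. So, after relabeling, there is a point
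$$x^0\in\partial U\cap(\partial\omega_1\setminus\bar\omega_2).$$
Choose $r$ such that $\bar B_{4r}(x^0)\subset D\setminus\bar\omega_2$ and (i) or (ii) holds for $A_1$ in this disc. Choose $z_0\in U\cap B_r(x^0)$. Then $E\cap\omega_1$ is a nonempty open set.

*Step 2. Energy inequalities.* Suppose that
$$\langle F,L_1F\rangle=\langle F,L_2F\rangle .\tag{18}$$
By (9), this holds for $F=Np$ with $p\in C_0^\infty(\gamma_0)$. Under (H1) or (H2), it holds for all $F\in\mathcal F$, by (13). For $v=L_2F$ and $e=\varepsilon(v)$, relation (18) reads
$$a_2(v,v)=\max_{v'\in V}\{2a_2(v,v')-a_1(v',v')\}.$$
We bound the maximum from below by taking $v'=v$, and from above by maximizing the integrand pointwise. This gives
$$\int_S(A_2-A_1)e:e\le0,\qquad\int_S(A_2-A_2A_1^{-1}A_2)e:e\le0.\tag{19}$$

*Step 3. Localized loads under (H1), (H2) or (H3).* We construct loads $F_n$ satisfying (18) and
$$\varepsilon(L_2F_n)-e_n\to0\quad\text{in }L^2(S).\tag{20}$$

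Under (H3), the compact set $\hat S=\Omega\setminus U\subset D$ has connected complement in the plane and is disjoint from $\hat S^*$. Hence $D'\setminus(\hat S\cup\hat S^*)$ is connected and contains a path from $\gamma_0$ to $z_0$. Let $O$ be a thin symmetric neighborhood of this path and its mirror image. Lemma 5.1 with $S'=S$ gives $F_n=Np_n$.

Under (H1) or (H2), the axis used to define $Y$ is arbitrary, and we shift it so that it misses $\bar E'$. Take $\theta\in C_0^\infty(B_{4r}(x^0))$ equal to 1 near $\bar E'$, and $\theta_0\in C_0^\infty(U\cap E)$ equal to 1 near $z_0$. The functional $a_2\big((\theta-\theta_0)Yh_n,\cdot\big)$ is the sum of two smooth body forces. The first, $F_n$, is supported in $\operatorname{supp}\nabla\theta_0$ and belongs to $\mathcal F$. The second is supported in $\operatorname{supp}\nabla\theta$ and tends to zero. This yields (20).

*Step 4. The contradiction under (H1), (H2) or (H3).* In $E'\cap\omega_1$, put
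$$M=A^0-A_1\quad\text{or}\quad M=A^0-A^0A_1^{-1}A^0,$$
according as the sign in (i) or (ii) is negative or positive. Write $e=\varepsilon(L_2F_n)$. By (20), $e\to0$ in $L^2(S\setminus E')$. Since $A_2=A^0$ in $E'$, the corresponding inequality in (19) gives, for both values of $c$,
$$\limsup_{n\to\infty}\int_{E'\cap\omega_1}Me:e\le0.\tag{21}$$

In case (i), $M$ is positive semidefinite and nonzero a.e. In case (ii), $M$ is isotropic and bounded, and its shear part is uniformly positive. Then (15) gives $Me_n:e_n\ge c_2|e_n|^2$ for large $n$, with $c_2>0$. In both cases, for large $n$,
$$Me_n:e_n\ge0,\qquad Me:e\ge\tfrac12Me_n:e_n-C'|e-e_n|^2\quad\text{in }E'\cap\omega_1 .$$
By (16), $\sum_{c=1,i}Me_n:e_n\to\infty$ a.e. in $E\cap\omega_1$. Fatou's lemma and (20) now contradict (21).

*Step 5. The case (H4).* One of the integrands in (19) is now a nonnegative quadratic form whose kernel is that of $A_1-A_2$. Therefore
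$$(A_1-A_2)\,\varepsilon(L_2Np)=0\ \text{ a.e.}\qquad\forall p\in C_0^\infty(\gamma_0).\tag{22}$$

We apply Lemma 5.1 with a new choice of discs. Let $D'\subset U$ be a small disc centered on $\gamma_0$, and let $\bar E'\subset D'$ miss the axis. Let $S'\subset E$ be a small closed disc, with center $x$, that misses the segment $[\bar z_0,z_0]$. Let $O$ be a thin symmetric neighborhood of this segment. By the lemma and interior estimates for the Lamé system,
$$\varepsilon(L_2Np_n)(x)-e_n(x)\to0 .$$
By (16), no symmetric matrix $m\ne0$ is orthogonal to all the matrices $\varepsilon(L_2Np)(x)$. So there are three loads $p$ whose strains are linearly independent at $x$.

These strains are analytic in the connected set $\Omega_\gamma\setminus\bar\omega_2$, and hence are independent a.e. in it. By (22), $A_1=A^0$ a.e. near $x^0$, contrary to (i) or (ii).

This proves the first assertion. The second follows by applying it to both orderings of the designs. □

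## 6 Inclusions Invisible to a Linear Crack

Replace (2) by the condition that the crack faces are traction-free. For a load $f$ vanishing near the origin, the derivative of the energy is then $G^{\rm lin}(f)=Q_\eta(Lf)$.

**Theorem 6.1** *For any $\Omega$, $\gamma$ and $D$ as in Sect. 2, there is an elasticity tensor $\tilde A\in C^\infty(\bar\Omega)$, with $\tilde A\ge A^0$ and $\tilde A\ne A^0$ a.e. in $D$, that has the following property. For the designs with $A=\tilde A$ in $\omega$, and for every $f\in L^2(\Omega)^2$ vanishing near the origin, the value $G^{\rm lin}(f)$ does not depend on $\omega$.*

*Proof* Let $L_0,\zeta_0^I,\zeta_0^{II}$ correspond to the body without an inclusion. The strains $\varepsilon(\zeta_0^I)$ and $\varepsilon(\zeta_0^{II})$ are analytic maps from $\Omega_\gamma$ into the three-dimensional space of symmetric matrices.

There is an analytic field $m\not\equiv0$ orthogonal to both strains. Indeed, take their vector product. If it vanishes identically, take instead the vector product of $\varepsilon(\zeta_0^I)\not\equiv0$ with a suitable constant matrix. By analyticity, $m\ne0$ a.e.

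Choose $\theta\in C_0^\infty(\Omega_\gamma)$, nonnegative and positive on $\bar D$, and define
$$\tilde A\xi=A^0\xi+\theta\,(m:\xi)\,m .$$
For any $\omega$, we have $Lf-L_0f=L_0F$, where
$$\langle F,v\rangle=-\int_\omega\theta\,\big(m:\varepsilon(Lf)\big)\big(m:\varepsilon(v)\big).$$
This functional is supported in $\bar\omega$ and vanishes on both weight functions. By (6), the fields $Lf$ and $L_0f$ have the same coefficients $k_I,k_{II}$. Formula (5) completes the proof. □

For this material, the linear version of the control problem in [4, Sect. 6] has a constant cost functional for every such load. On the other hand, $\tilde A$ satisfies (i), so Theorem 5.1 applies to the nonpenetrating crack. In every geometry, it shows that two different nested admissible inclusions of this material never satisfy (8). Under (H1), (H2) or (H3), the same is true of any two different admissible inclusions of this material.

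## 7 Conclusions and Further Remarks

For an isotropic matrix and under any of (H1)–(H4), no admissible inclusion shape improves on another for all loads. An optimal shape in the sense of [4] is therefore tied to the load for which it was designed. Under (H1) or (H2), the critical loads of a single crack tip contain as much information about the design region as all boundary measurements on it. Theorem 6.1 shows that both conclusions fail for the linear crack model.

We do not know whether Theorem 5.1 holds without any of (H1)–(H4). A simple case not covered is a straight central crack in a disc, with two non-nested inclusions that cross the crack line. Theorem 3.1 remains valid there, so what is missing is a uniqueness result for a linear problem with partial data. Anisotropic matrices and stability estimates have not been treated. In particular, the loads supplied by Lemma 3.1 come from unique continuation, and we have no bound on their size.
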